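# A shorter hardness proof for perfect matching with conflict pairs on disjoint 4-cycles

Claude

*Autonomous unpublished manuscript*

**Keywords:** Perfect matching; Conflict pairs; Conflict graph; Independent set

## Abstract

This note concerns the minimum cost perfect matching problem with conflict pair constraints (MCPMPC), which asks for a cheapest perfect matching containing none of a given list of edge pairs. Öncan, Zhang and Punnen proved that the problem is NP-hard on disjoint unions of 4-cycles. We simplify their reduction so that the independent set instance is itself the conflict graph. Their results on maximization and inapproximability follow from the same construction. The proof also applies when the 4-cycle is replaced by any fixed graph with at least two perfect matchings.

## 1. Introduction

A perfect matching of a graph is a set of edges that covers every node exactly once. Finding one of minimum cost takes polynomial time, but the problem becomes harder when certain pairs of edges may not be used together. This variation is the *minimum cost perfect matching problem with conflict pair constraints (MCPMPC)*. The forbidden pairs form the edges of a second graph, called the *conflict graph*.

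Darmann et al. [1] established strong NP-hardness for conflict graphs whose components are single edges. Öncan et al. [2, Theorem 1] restricted the underlying graph instead, and obtained NP-hardness on disjoint 4-cycles with an arbitrary conflict graph. Theirs is the simplest earlier proof of this theorem that we know. It starts from the maximum independent set problem, represents each node by two opposite edges of a 4-cycle, each of cost $-\frac12$, and represents each adjacency by four conflict pairs.

We keep their starting problem and their one cycle per node, but represent each node by a single edge. The input graph can then serve unchanged as the conflict graph, and feasibility means independence by definition. The original proof is already short, and ours is a simplification of it rather than a different method.

The ingredients have precedents. Confining conflicts to one edge in each of several subgraphs is the setting of properties (P1) and (P2), which appear in [2] after the hardness results. Agrawal et al. [3] proved that conflict-free *maximum* matching, parameterized by solution size, is W[1]-hard on graphs consisting of disjoint edges. There the problem is exactly the independent set problem in the conflict graph. Such a graph has only one perfect matching, so that case is easy for the MCPMPC. Our construction can be viewed as completing each of its edges to a 4-cycle. No result of [1–3] is used in the proofs below.

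Section 2 gives the proof and its consequences, and Section 3 compares it with the original.

## 2. Complexity results

Let $G=(V,E)$ be an undirected graph with $m$ edges and a cost $c_e$ on each edge. As in [2], costs may be negative. The conflict graph $\hat G=(\hat V,\hat E)$ has node set $\hat V\subseteq E$, and its edges are the conflict pairs. A perfect matching is *feasible* if it contains no conflict pair. The MCPMPC is therefore

$$
\begin{aligned}
\min\quad & c(M)=\sum_{e\in M}c_e\\
\text{s.t.}\quad & M \text{ is a perfect matching of } G,\\
& M\cap\hat V \text{ is an independent set of } \hat G.
\end{aligned}
$$

The main proof needs only one outside fact, the same one used in [2]: computing the largest size $\alpha(H)$ of an independent set in a graph $H$ is NP-hard [4].

**Theorem 1.** *On disjoint unions of 4-cycles, with an arbitrary conflict graph, the MCPMPC is NP-hard. This holds already for costs in $\{-1,0\}$.*

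**Proof.** Given a graph $H$, let $G$ consist of disjoint 4-cycles, one for each node of $H$, and identify each node with one edge of its cycle. Give these edges cost $-1$ and all other edges cost $0$, and take $\hat G=H$. This takes polynomial time.

Let $M$ be a perfect matching of $G$ and put $S=M\cap V(H)$. By definition, $M$ costs $-|S|$ and is feasible exactly when $S$ is independent in $H$. Every subset $S$ of $V(H)$ arises from some $M$, because a 4-cycle has one perfect matching that uses a given edge and another that avoids it. Hence the optimal cost is $-\alpha(H)$. $\square$

We next recover Corollary 1 of [2]. For minimization with nonpositive costs, or maximization with nonnegative costs, a *$\rho$-approximation* is a feasible matching $M$ with $|c(M)|\ge |z^*|/\rho$, where $z^*$ is the optimal value. We use the following theorem of Zuckerman [5], stated there for cliques. Unless P = NP, there is no $\delta>0$ for which a polynomial time algorithm finds an independent set of size at least $\alpha(H)/h^{1-\delta}$ in every graph $H$ with $h$ nodes.

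**Corollary 1.** *Let $G$ be restricted to disjoint unions of 4-cycles, with an arbitrary conflict graph.*

1. *The maximization version is NP-hard for costs in $\{0,1\}$.*
2. *Fix $0<\epsilon<1$. Unless P = NP, no polynomial time algorithm always finds an $m^{1-\epsilon}$-approximation, either for minimization with costs in $\{-1,0\}$ or for maximization with costs in $\{0,1\}$.*

**Proof.** Negating the costs in the proof of Theorem 1 gives an instance with maximum value $\alpha(H)$, which proves (1).

In either version $m=4h$, and a feasible matching $M$ yields the independent set $M\cap V(H)$ of size $|c(M)|$. An algorithm as in (2) would thus find an independent set of size at least $\alpha(H)/(4h)^{1-\epsilon}$. For $h\ge 4^{2/\epsilon}$ we have
$$
(4h)^{1-\epsilon}\le 4h^{1-\epsilon}\le h^{1-\epsilon/2},
$$
and smaller graphs can be solved by enumeration. Zuckerman's theorem with $\delta=\epsilon/2$ now gives P = NP. $\square$

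The proof of Theorem 1 asks only that the 4-cycle have an edge which perfect matchings can both use and avoid. It therefore settles the same question for every fixed graph.

**Corollary 2.** *Fix a graph $Q$, and let $G$ be restricted to disjoint unions of copies of $Q$, with an arbitrary conflict graph. If $Q$ has at least two perfect matchings, the MCPMPC is NP-hard for costs in $\{-1,0\}$. Otherwise it is solvable in polynomial time for all costs.*

**Proof.** If $Q$ has two distinct perfect matchings, choose an edge that lies in exactly one of them. The proof of Theorem 1 then applies with $Q$ in place of the 4-cycle, each node of $H$ being identified with this edge in its copy of $Q$.

Otherwise $G$ has at most one perfect matching. Find it, if it exists, by enumeration within each copy of $Q$, and test it against the conflict pairs. $\square$

## 3. Concluding remarks

The two reductions from a graph $H$ compare as follows.

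| | Proof in [2] | Proof above |
|---|---|---|
| Edges representing a node of $H$ | Two, each of cost $-\frac12$ | One, of cost $-1$ |
| Conflict pairs per edge of $H$ | Four | One |
| Conflict graph | $H$ with each node doubled and each edge replaced by $K_{2,2}$ | $H$ itself |
| Property of the 4-cycle invoked | Its perfect matchings are exactly the two pairs of opposite edges | A given edge can be used or avoided |

Two steps of the earlier argument disappear. No separate conflict set has to be built, and there is no need to show that the edges representing a node are selected together. The equivalence of the two instances, which [2] leaves to the reader, is checked in full in the second paragraph of the proof of Theorem 1.

## References

[1] Darmann A, Pferschy U, Schauer J, Woeginger GJ. Paths, trees and matchings under disjunctive constraints. Discrete Applied Mathematics 2011;159(16):1726–35.

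[2] Öncan T, Zhang R, Punnen AP. The minimum cost perfect matching problem with conflict pair constraints. Computers & Operations Research 2013;40(4):920–30.

[3] Agrawal A, Jain P, Kanesh L, Saurabh S. Parameterized complexity of conflict-free matchings and paths. In: 44th International Symposium on Mathematical Foundations of Computer Science (MFCS 2019). LIPIcs, vol. 138; 2019. p. 35:1–35:15.

[4] Garey MR, Johnson DS. Computers and intractability: a guide to the theory of NP-completeness. W. H. Freeman; 1979.

[5] Zuckerman D. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing 2007;3:103–28.
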